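# The Limits of Advantage Learning for Offline Reinforcement Learning under Partial Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning in infinite horizons when the reward and transition functions are $p$-smooth in a $d$-dimensional state and the optimal contrast function has a higher smoothness $p^*$. Shi et al. (2022) showed that this extra smoothness speeds up policy learning if the data cover every state-action pair. They asked how to combine their approach with pessimism when coverage fails. We determine how much of the gain survives. With $n$ transitions, the minimax regret against a covered policy whose value is within $\Delta$ of optimal is
$$n^{-p^*/(2p^*+d)}+n^{-p/(p+d)}+(\Delta/n)^{p/(2p+d)},$$
up to logarithmic factors, for any number and length of trajectories. If an optimal policy is covered, a smoother contrast always improves on the Q-learning rate, but the full gain is available only when $1/p\le 1/p^*+1/d$. If $\Delta$ is a positive constant, there is no gain. The last two terms persist under a margin condition.

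## 1 Introduction

Reinforcement learning (RL; Sutton and Barto, 2018) seeks a decision rule that maximizes long-run reward in an unknown environment. In applications such as mobile health, the rule must be learned from existing records. These records are scarce. They are also incomplete, because some treatments are never given in some states. Separate lines of work address the two difficulties, and this paper determines how far they can be combined.

Advantage learning, or A-learning, addresses scarcity (Murphy, 2003; Robins, 2004). Decisions depend only on the contrast between the Q-values of different actions, and the contrast may be much simpler than the Q-function. Kennedy et al. (2024) studied the minimax limits of this idea for a single decision, and Cao and Zhou (2024) developed it for finite horizons. Shi et al. (2022) brought it to infinite horizons. When the Q-function is $p$-smooth and the contrast is smoother, their method converges faster than the Q-learning rate $n^{-p/(2p+d)}$, a property they call *efficiency enhancement*. Their theory requires positivity: the density of the observed state-action pairs must be bounded away from zero.

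Pessimism addresses incompleteness. It penalizes poorly observed actions and thereby competes with any policy that the data cover (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021; Li et al., 2024). With $K$ states or features, the general regret bounds in these papers are at least of order $\sqrt{K/n}$. For $p$-smooth models they give $n^{-p/(2p+d)}$ at best. Faster rates are known under other kinds of assumptions, such as a gap between the best and second-best actions (Wang et al., 2022) or a policy with almost no total cost (Wang et al., 2023). Guarantees that use only a model of the optimal Q-function rely on gaps, curvature or regularization (Chen and Jiang, 2022; Uehara et al., 2023; Liu et al., 2026).

Shi et al. (2022, Section 8.4) suspected that positivity fails in one of their own experiments, and left the combination of A-learning with pessimism as an open problem. We make two contributions to it.

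Theoretically, we prove a lower bound for all procedures (Theorem 1). Besides the regression rate of the contrast, it contains two terms that no smoothness of the contrast removes. The first, $n^{-p/(p+d)}$, is present even when an optimal policy is covered. The second grows with the suboptimality $\Delta$ of the covered policy and reaches the Q-learning rate when $\Delta$ is constant. Both appear even when the optimal contrast is known to be one of two given functions.

Methodologically, we give a procedure that matches the lower bound up to logarithmic factors, for all $0<p\le p^*$ (Theorem 2). It requires no gap condition and no density ratio model. It does not need to know the behavior policy, the coverage constant or $\Delta$. To our knowledge, these are the first matching bounds for learning with a smooth contrast under partial coverage.

The closest lower bound is due to Liu et al. (2026). They showed that order $\sqrt K/\epsilon$ transitions can be necessary for regret $\epsilon$ in a $K$-state problem with only four candidate Q-functions. For trajectory data, their bound is capped by a function of the horizon. We borrow their device of an unobserved action whose reward is high or low according to a hidden sign. The role of tied actions was noted earlier by Chen and Jiang (2022). Our construction forces order $K(\Delta+\epsilon)/\epsilon^2$ transitions for $K$ cells, with smooth dynamics, any fixed discount factor and trajectories of any length.

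Section 2 sets up the problem. Section 3 presents the example behind the lower bound, and Section 4 describes the procedure. Section 5 states the results and Section 6 discusses their scope. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem formulation

The state space is $\mathbb S=[0,1]^d$, and the action space $\mathbb A=\{0,1,\dots\}$ is finite with at least two elements. Write $Z_t=(A_t,S_t)$ and $z=(a,s)$. We consider a Markov decision process (MDP): given $Z_t=z$ and the past, the law of $(R_t,S_{t+1})$ depends only on $z$. The reward $R_t\in[0,1]$ has mean $r(z)$, and $S_{t+1}$ has density $q(\cdot\,;z)$.

Fix a discount factor $0<\gamma<1$ and put $B=1/(1-\gamma)$. Policies may be randomized and history-dependent. The value of a policy $\pi$ is
$$\mathcal V(\pi)=\sum_{t\ge0}\gamma^t\,\mathrm E^\pi R_t,$$
where under $\mathrm E^\pi$ the initial state has a known reference density $\nu$.

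The data are $N$ independent trajectories with $T$ transitions each, generated by a behavior policy. They are copies of one stationary process, and $\mu$ denotes the law of $Z_t$ in that process. We put $n=NT$, and we write $\rho(f)=\int f\,d\rho$ for a measure $\rho$.

### 2.2 Contrasts and coverage

Let $Q^{opt}$ be the unique bounded solution of the Bellman equation
$$Q^{opt}(z)=r(z)+\gamma\int V^{opt}(s')q(s';z)\,ds',\qquad V^{opt}(s)=\max_aQ^{opt}(a,s).$$
The optimal value is $\mathcal V^{opt}=\int V^{opt}\nu$. The optimal contrast is $\tau^{opt}(a,s)=Q^{opt}(a,s)-Q^{opt}(0,s)$. It determines the loss from each action,
$$D^{opt}(a,s)=\max_{a'}\tau^{opt}(a',s)-\tau^{opt}(a,s)\in[0,B].$$
For any bounded stopping time $t^*$ of $(Z_t)$, telescoping the Bellman equation gives
$$\mathcal V^{opt}-\mathrm E^\pi\sum_{t<t^*}\gamma^tR_t=\mathrm E^\pi\Big\{\sum_{t<t^*}\gamma^tD^{opt}(Z_t)+\gamma^{t^*}V^{opt}(S_{t^*})\Big\}.\tag{1}$$
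In particular, the *deficit* $\Delta(\pi)=\mathcal V^{opt}-\mathcal V(\pi)$ equals $\sum_t\gamma^t\mathrm E^\pi D^{opt}(Z_t)$.

Fix a constant $C^*$. We call $\pi$ *covered* if
$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Pr}^\pi(Z_t\in\cdot)\le C^*\mu.\tag{2}$$
This is the usual single-policy concentrability condition. The *regret* of an estimated policy $\widehat\pi$ against $\pi$ is $\mathcal V(\pi)-\mathrm E\,\mathcal V(\widehat\pi)$.

## 3 Q- versus A-learning without positivity

### 3.1 Two benchmark rates

Let $\lfloor p\rfloor$ be the largest integer strictly below $p$. The class $\Lambda(p,L)$ of $p$-smooth functions contains the functions on $\mathbb S$ whose derivatives of orders $0,\dots,\lfloor p\rfloor$ are bounded by $L$, and whose derivatives of order $\lfloor p\rfloor$ are Hölder continuous with exponent $p-\lfloor p\rfloor$ and constant $L$. A function of $(a,s)$ belongs to $\Lambda(p,L)$ if it does so for each $a$.

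Divide $\mathbb S$ into $J^d$ equal cubes, and call the product of an action and a cube a *block*. By Taylor's theorem, each $f\in\Lambda(p,L)$ is within $O(LJ^{-p})$ of a polynomial of degree at most $\lfloor p\rfloor$ on each block. We write $d_p$ for the dimension of this space of polynomials.

The regression rate for $\Lambda(p,L)$ is $n^{-p/(2p+d)}$ (Stone, 1982). It is the benchmark for Q-learning. If $\tau^{opt}$ is $p^*$-smooth, the benchmark for A-learning is $n^{-p^*/(2p^*+d)}$.

### 3.2 An example

A smooth optimal contrast need not make the choice between observed actions simple.

**Example 1 (An unattainable bonus).** Put $x=s_1-1/2$, $\mathbb S_0=\{s:|x|\le1/4\}$ and $\nu=2\,\mathbb I_{\mathbb S_0}$. For a hidden sign $\xi=\pm1$, define $\tau_\xi$ in one of two ways. The second requires $|\mathbb A|\ge3$.

(a) $\tau_\xi(0,s)=0$, and $12\,\tau_\xi(a,s)=(\xi x-1/4)_+^{p^*}-3(-\xi x-1/4)_+^{p^*}$ for $a\ge1$.

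(b) $\tau_\xi(0,s)=\tau_\xi(1,s)=0$, and $12\,\tau_\xi(a,s)=\xi x-1/4$ for $a\ge2$.

In both cases $|\tau_\xi|\le1/4$, and $\max_a\tau_\xi(a,s)=0$ on $\mathbb S_0$. The number $\vartheta=\int\max_a\tau_\xi(a,s)\,ds$ lies in $(0,1/12]$ and does not depend on $\xi$. Moreover,
$$\tfrac12(\tau_{+1}+\tau_{-1})\le-\tfrac14|\tau_{+1}-\tau_{-1}|.\tag{3}$$

Take any function $\lambda:\mathbb A\times\mathbb S\to[0,(1-\gamma)/4]$, which we call the *leak*, and set
$$q(s';z)=\{1-\lambda(z)\}\nu(s')+\lambda(z),\qquad r(z)=\tfrac12+\tau_\xi(z)-\gamma\vartheta\lambda(z).\tag{4}$$
Rewards are Bernoulli and are independent of the next state given $z$. Since
$$\int\max_a\tau_\xi(a,s')\,q(s';z)\,ds'=\vartheta\lambda(z),\tag{5}$$
the function $B/2+\tau_\xi$ solves the Bellman equation. Hence $Q^{opt}=B/2+\tau_\xi$ and $\tau^{opt}=\tau_\xi$, however rough $\lambda$ is.

The behavior policy chooses uniformly between actions 0 and 1 on $\mathbb S_0$, and chooses 0 elsewhere. It only takes actions with $\tau_\xi=0$, so the data carry no information about $\xi$.

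### 3.3 The challenge

In Example 1, a larger leak lowers the immediate reward and raises the chance of leaving $\mathbb S_0$. Outside $\mathbb S_0$, an agent who knows $\xi$ collects a bonus that repays the loss exactly. The learner does not know $\xi$ and cannot collect it. The learner must therefore find the action with the smaller leak, which is only a $p$-smooth problem.

This problem can still be easier than ordinary regression, because leaks can be rare events. Distinguishing leak probabilities $\Delta$ and $\Delta+\delta$ takes about $(\Delta+\delta)/\delta^2$ observations. Smoothness allows about $\delta^{-d/p}$ separate comparisons. Solving $n\delta^{d/p}=(\Delta+\delta)/\delta^2$ gives
$$\delta\asymp n^{-p/(p+d)}+(\Delta/n)^{p/(2p+d)}.$$
Theorem 1 makes this calculation rigorous. The remaining challenge is to show that no other MDP, and no other pattern of missing coverage, creates a worse obstacle.

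## 4 Pessimistic A-learning

### 4.1 A thought experiment

Suppose there are $K$ states and the contrast is known to lie in a finite list. For each candidate $g$, we replace the rewards by the losses that $g$ implies. These are known and nonnegative. For the correct candidate, their discounted sum along a covered policy is its deficit $\Delta$. A variance-sensitive pessimistic planner should then lose only $\sqrt{K\Delta/n}+K/n$ against that policy.

This yields one policy per candidate. We use the observed rewards only to choose among these policies, which costs the logarithm of the length of the list in place of $K$. Adding an approximation error $K^{-p/d}$ and optimizing over $K$ recovers the rate in Section 3.3.

Two issues remain. For $p>1$, the planner needs variance-sensitive confidence bounds for local polynomials under an arbitrary design. Also, the policy it returns need not satisfy (2), yet we must evaluate it accurately. Lemma 1 handles the first issue, and a penalty in the planning step handles the second.

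### 4.2 The complete algorithm

The inputs are $p$, $\gamma$, $\nu$, the constant $L$ of Section 5, and a finite family $\mathcal G$ of candidate contrasts. Each $g\in\mathcal G$ has a complexity $M_g$, with $\sum_ge^{-M_g}\le1$. For instance, $M_g=\log|\mathcal G|$. Steps 2–4 are run separately for each $g$, and we often suppress $g$ in the notation. The norm $\|\cdot\|$ is Euclidean.

#### Step 1. Data splitting

Put
$$H=\lceil B\log n\rceil,\qquad k=1+\lceil2L\log n\rceil,$$
and let $m$ be the integer part of $n/(2Hk)$. If $m<2$, return any policy. Otherwise list the transitions trajectory by trajectory and retain every $k$th one. Form $H$ *planning* batches and $H$ *evaluation* batches, each of size $m$, indexed by $t=0,\dots,H-1$. Denote evaluation batch $t$ by $\{(Z_{t,i},R_{t,i},S'_{t,i})\}_{i\le m}$.

#### Step 2. Construction of the penalty

Set
$$\epsilon_0=m^{-p/(p+d)},\qquad\epsilon_g=\max\Big\{\epsilon_0,\sqrt{(M_g+\log n)/m}\Big\},\qquad J=\lceil(m\epsilon_g)^{1/d}\rceil.$$
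Then
$$m\epsilon_g\le J^d\le2^dm\epsilon_g,\qquad J^{-p}\le\epsilon_0\le\epsilon_g.\tag{6}$$
Let $\phi(z)\in\mathbb R^K$, with $K=|\mathbb A|J^dd_p$, collect the monomials of degree at most $\lfloor p\rfloor$ multiplied by the block indicators. Let $v_t(z)\in\mathbb R^m$ be the solution of smallest norm to
$$\sum_{i}v_{t,i}(z)\,\phi(Z_{t,i})=\phi(z).$$
The penalty is $u_t(z)=\min\{1,\|v_t(z)\|^2\}$, with $u_t(z)=1$ if there is no solution. Whenever $u_t(z)=1$, we reset $v_t(z)$ to zero. Thus $\|v_t(z)\|^2\le u_t(z)\le1$, and $v_t(z)$ is supported on the observations in the block of $z$.

#### Step 3. Policy optimization

We use the following upper confidence bound, constructed in Appendix A.2.

**Lemma 1.** *Let $(Z_i,Y_i)_{i\le m}$ be i.i.d., with $m\ge2$, $Z_i\sim\mu$, $Y_i\in[0,1]$ and $\mathrm E(Y_i\mid Z_i)=f(Z_i)$. Suppose $f\in\Lambda(p,L)$ and $0\le f\le1$. There is a $[0,1]$-valued estimator $U$, which does not require knowledge of $\mu$, such that the following holds with probability at least $1-m^{-2}$. We have $U\ge f$ everywhere, and for every sub-probability measure $\rho\le BC^*\mu$,*
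$$\rho(U-f)\le C\log m\,\Big[\{\rho(f)/m\}^{p/(2p+d)}+m^{-p/(p+d)}\Big].$$
*The constant $C$ depends only on $d,p,L,|\mathbb A|$ and $BC^*$. The estimator does not depend on $C^*$.*

Define
$$D_g(a,s)=\min\Big\{B,\ \max_{a'}g(a',s)-g(a,s)\Big\},\qquad c_t=D_g+(B+1)u_t,\qquad\overline W=B(2B+1).$$
Start from $W_H=0$. For $t=H-1,\dots,0$, apply Lemma 1 to planning batch $t$, with response $W_{t+1}(S')/\overline W$, where $S'$ is the next state. Call the result $U_t$, and put
$$W_t(s)=\min_a\{c_t(a,s)+\gamma\overline W\,U_t(a,s)\}\in[0,\overline W].\tag{7}$$
At time $t<H$, the policy $\pi_g$ takes the smallest minimizer $\pi_{g,t}(s)$ in (7). Afterwards it takes action 0.

This is pessimistic value iteration (Jin et al., 2021) applied to the costs $c_t$. Our use of nonnegative costs follows the small-loss analyses of Foster and Krishnamurthy (2021), Wang et al. (2023) and Ayoub et al. (2024).

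#### Step 4. Policy evaluation

For a function $F_t$ of $z$, write $F_t[s]=F_t(\pi_{g,t}(s),s)$. Define weight vectors $w_t\in\mathbb R^m$ by
$$w_0=\int v_0[s]\,\nu(s)\,ds,\qquad w_{t+1}=\gamma\sum_iw_{t,i}\,v_{t+1}[S'_{t,i}].$$
The value estimate and its confidence width are
$$\widehat{\mathcal V}_g=\sum_{t<H}\sum_iw_{t,i}R_{t,i},\qquad\Gamma_g=C_w\epsilon_g\Big(1+\sqrt m\sum_{t<H}\|w_t\|\Big).$$
Here $C_w$ is a sufficiently large constant depending only on $d,p,L,\gamma$. This estimate is a truncated form of linear fitted Q-evaluation. Its representation by forward weights, and confidence widths based on their norms, come from Duan et al. (2020) and Li and Jiang (2026).

#### Step 5. Selection

Return $\widehat\pi=\pi_{\widehat g}$, where $\widehat g$ maximizes $\widehat{\mathcal V}_g-\Gamma_g$ over $\mathcal G$.

## 5 Theoretical findings

Theorem 1 gives the lower bound, Theorem 2 bounds the regret of $\widehat\pi$, and Corollary 1 combines them. We use the following conditions, with $L\ge1$ and $0<p\le p^*$.

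**(A1)** The functions $r$ and $q(s';\cdot)$ belong to $\Lambda(p,L)$ for every $s'$, and $\nu\le L$.

**(A2)** The contrast $\tau^{opt}$ belongs to $\Lambda(p^*,L)$.

**(A3)** The stationary process $(S_t,A_t,R_t)$ has $\beta$-mixing coefficients $\beta(j)\le Le^{-j/L}$.

**(A4)** For every $\epsilon>0$, the set $\{s:0<D^{opt}(a,s)\le\epsilon\text{ for some }a\}$ has Lebesgue measure at most $L\epsilon^\alpha$.

Condition (A1) is the smoothness model of Shi et al. (2022, Section 3.2). It implies $q\le L$ and requires no smoothness in $s'$. Conditions (A2)–(A4) correspond to their contrast, mixing and margin conditions. Like theirs, (A4) allows tied optimal actions. We use it only to strengthen the lower bound. We do not assume positivity, and $\mu$ need not have a density.

### 5.1 A lower bound

For $0\le\Delta\le1$, possibly depending on $n$, define
$$\mathrm{Reg}_{N,T}(\Delta)=\inf_{\widehat\pi}\ \sup\ \{\mathcal V(\pi)-\mathrm E\,\mathcal V(\widehat\pi)\}.$$
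The supremum runs over all models satisfying (A1)–(A3) and all covered policies $\pi$ with $\Delta(\pi)\le\Delta$. Put
$$\mathcal R_n(\Delta)=n^{-p^*/(2p^*+d)}+n^{-p/(p+d)}+(\Delta/n)^{p/(2p+d)}.$$

**Theorem 1.** *Let $C^*\ge4$. There are constants $L_0,c>0$, depending only on $d,p,p^*,\gamma$, such that the following hold for all $L\ge L_0$, $N,T\ge1$ and $\Delta\in[0,1]$.*

*(i) $\mathrm{Reg}_{N,T}(\Delta)\ge c\,\mathcal R_n(\Delta)$.*

*(ii) Suppose $\alpha\le1/p^*$, or suppose $\alpha\le1$ and $|\mathbb A|\ge3$. If the supremum is restricted to models that also satisfy (A4), the minimax regret is still at least*
$$c\,\big\{n^{-p/(p+d)}+(\Delta/n)^{p/(2p+d)}\big\}.$$

*Both statements hold even if the behavior policy is known and the stationary state density is at least $c$ everywhere.*

Under positivity, the margin condition improves rates. With $\alpha=1$, the regret exponent in Theorem 3 of Shi et al. (2022) exceeds $4p/\{3(2p+d)\}$. This is larger than $p/(p+d)$ when $d>2p$. By part (ii), with three or more actions, no procedure retains that rate when positivity is weakened to coverage of an optimal policy.

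### 5.2 Efficiency enhancement

Write $\|g-\tau^{opt}\|_1=\int\max_a|g(a,s)-\tau^{opt}(a,s)|\,ds$.

**Theorem 2.** *Assume (A1) and (A3), and let $n\ge3$. For every covered policy $\pi$, the procedure of Section 4.2 satisfies*
$$\mathcal V(\pi)-\mathrm E\,\mathcal V(\widehat\pi)\le C\log^6n\left[\min_{g\in\mathcal G}\Big\{\|g-\tau^{opt}\|_1+\sqrt{\frac{1+M_g}{n}}\Big\}+n^{-\frac p{p+d}}+\Big\{\frac{\Delta(\pi)}n\Big\}^{\frac p{2p+d}}\right],$$
*where $C$ depends only on $d,p,L,\gamma,|\mathbb A|$ and $C^*$.*

The theorem applies to any class of contrasts through its covering numbers. The class $\Lambda(p^*,L)$ has a $\delta$-net in the supremum norm with log-cardinality $O(\delta^{-d/p^*})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Taking $\mathcal G$ to be such a net with $\delta=n^{-p^*/(2p^*+d)}$ gives the minimax rate.

**Corollary 1.** *For $C^*\ge4$ and $L\ge L_0$, there are constants $c,C>0$ such that, for all $N,T$ with $n\ge3$ and all $\Delta\in[0,1]$,*
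$$c\,\mathcal R_n(\Delta)\le\mathrm{Reg}_{N,T}(\Delta)\le C\,\mathcal R_n(\Delta)\log^6n.$$

The table lists the extreme cases, up to logarithmic factors, for $p^*>p$.

| Deficit of the covered policy | Smoothness | Minimax regret | Enhancement |
|---|---|---|---|
| $\Delta=0$ | $1/p\le1/p^*+1/d$ | $n^{-p^*/(2p^*+d)}$ | full |
| $\Delta=0$ | $1/p>1/p^*+1/d$ | $n^{-p/(p+d)}$ | partial |
| $\Delta>0$ fixed | any | $n^{-p/(2p+d)}$ | none |

For example, let $d=4$, $p=1$ and $p^*=4$. The Q-learning and A-learning benchmarks are $n^{-1/6}$ and $n^{-1/3}$, while the minimax regret with a covered optimal policy is $n^{-1/5}$. In the last two rows, Theorem 1(ii) shows that the rates remain minimax under the margin condition, for the stated values of $\alpha$.

## 6 Discussion

### 6.1 The initial distribution

As is usual under partial coverage, we let $\nu$ differ from the stationary state density. The proof of Theorem 1 also applies when the observed trajectories start from $\nu$ and are not stationary. In that version, the law of $Z_t$ under the comparator is at most four times its law under the behavior policy, for each $t$. We have not determined the rate in the smaller model where $\nu$ must itself be stationary.

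### 6.2 Remaining questions

The procedure enumerates $\mathcal G$, which is exponentially large for a Hölder class. It establishes the statistical limit, and we do not know whether a polynomial-time method attains that limit. We have not optimized the logarithmic factor or the dependence on $\gamma$ and $C^*$. Finally, when the first term of $\mathcal R_n(\Delta)$ dominates, the exact effect of (A4) remains open.

## Appendix A. Proofs

The constants $c,C>0$ may change between lines. They never depend on $N$, $T$, $\Delta$, $\mu$ or $\mathcal G$.

### A.1 Proof of Theorem 1

Steps 1–3 obtain the last two terms of $\mathcal R_n(\Delta)$ from models that satisfy (A4). Step 4 obtains the first term.

#### Step 1. A family of models

Fix a $C^\infty$ function $\psi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$, with $\int\psi>0$. Let $\psi_0$ be its copy rescaled to $[1/2,3/4]^d$. Divide $[1/4,1/2]^d$ into $J^d$ equal cubes $I_j$, and let $\psi_j$ be the copy rescaled to $I_j$, for $1\le j\le J^d$. These functions have disjoint supports inside $\mathbb S_0$. Choose
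$$y=\max\{n^{-p/(p+d)},(\Delta/n)^{p/(2p+d)}\},\qquad J=\lceil y^{-1/p}\rceil,$$
$$c_1=(1-\gamma)/8,\qquad\delta=c_1J^{-p},\qquad\lambda_0=c_1\Delta.$$
For $\sigma\in\{0,1\}^{J^d}$, use Example 1 with the leak
$$\lambda_\sigma(a,s)=\lambda_0+\delta\sum_{j\ge1}\mathbb I(a\ne\sigma_j)\psi_j(s)+c_1\mathbb I(a\ne0)\psi_0(s).$$
It is at most $2c_1=(1-\gamma)/4$, as required.

*Smoothness.* The $p$-smooth norm of $\lambda_\sigma$ is bounded uniformly in $J$ and $\sigma$. The function $\tau_\xi$ is $p^*$-smooth, and hence $p$-smooth. So (A1) and (A2) hold for $L\ge L_0$.

*Mixing.* Since $q\ge\nu/2$, two copies of the chain can be coupled with probability at least $1/2$ at each step. Thus $\beta(j)\le2^{-j}$, and (A3) holds.

*Margin.* In case (a), $D^{opt}$ vanishes on $\mathbb S_0$. Elsewhere its positive values are at least $(|x|-1/4)^{p^*}/12$. In case (b), its only positive value at $s$ is $|\xi x-1/4|/12$. So (A4) holds for $\alpha\le1/p^*$ in case (a), and for $\alpha\le1$ in case (b).

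*The stationary law.* Averaging $\lambda_\sigma$ over the behavior policy gives $\lambda_0+(\delta/2)\sum_{j\ge1}\psi_j+(c_1/2)\psi_0$, which is free of $\sigma$. Hence $\mu$ is free of $(\sigma,\xi)$. The stationary state density is $(1-\bar\lambda)\nu+\bar\lambda$, where $\bar\lambda=\mu(\lambda_\sigma)$. It lies in $[1,2]$ on $\mathbb S_0$. Elsewhere it equals $\bar\lambda\ge\lambda_0+(c_1/2)\int\psi_0$. It is therefore bounded away from zero.

*The comparator.* Let $\pi_\sigma$ take action $\sigma_j$ on $I_j$ and action 0 elsewhere. Along this policy $\lambda_\sigma=\lambda_0$ and $\tau_\xi=0$, so
$$\mathcal V(\pi_\sigma)=B(1/2-\gamma\vartheta\lambda_0),\qquad\Delta(\pi_\sigma)=B\gamma\vartheta\lambda_0\le\Delta.$$
At every time, its state density is at most 2 on $\mathbb S_0$ and at most $\lambda_0$ elsewhere. At the action it takes, $\mu$ has density at least $1/2$ on $\mathbb S_0$ and at least $\lambda_0$ elsewhere. Thus (2) holds with $C^*=4$.

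#### Step 2. The bonus cannot be collected

A history-dependent policy could try to learn $\xi$ after deployment. We show that this does not pay. For every policy $\pi'$ and every $\sigma$,
$$\frac12\sum_{\xi=\pm1}\sum_{t\ge0}\gamma^t\,\mathrm E^{\pi'}_{\sigma,\xi}\,\tau_\xi(Z_t)\le0.\tag{8}$$

Run $\pi'$ under both signs, using the same initial state, policy randomization and transition randomness. Generate the two rewards at each time by thresholding a common independent uniform variable. Let $t^\dagger$ be the first time that the rewards differ, with $\gamma^\infty=0$.

The two runs share $Z_t$ for $t\le t^\dagger$. Given $t^\dagger\ge t$ and $Z_t$, the probability that $t^\dagger=t$ is $|\tau_{+1}-\tau_{-1}|(Z_t)$. By (3), the times $t\le t^\dagger$ contribute at most
$$-\frac14\sum_t\gamma^t\Pr(t^\dagger=t)=-\frac14\mathrm E\gamma^{t^\dagger}$$
to the left side of (8).

The event $\{t^\dagger<t\}$ is determined before $S_t$ is drawn. By (5), the times $t>t^\dagger$ contribute at most
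$$\vartheta\,\frac{1-\gamma}4\sum_t\gamma^t\Pr(t^\dagger<t)=\frac{\vartheta\gamma}4\,\mathrm E\gamma^{t^\dagger}.$$
Since $\vartheta\gamma\le1$, this proves (8).

By (4),
$$\mathcal V_{\sigma,\xi}(\pi_\sigma)-\mathcal V_{\sigma,\xi}(\pi')=\sum_t\gamma^t\,\mathrm E^{\pi'}_{\sigma,\xi}\big[\gamma\vartheta\{\lambda_\sigma(Z_t)-\lambda_0\}-\tau_\xi(Z_t)\big].$$
Apply (8), and use $\lambda_\sigma\ge\lambda_0$ to drop the leak terms with $t\ge1$. Writing $\pi'_0$ for the first decision rule of $\pi'$, we obtain
$$\frac12\sum_\xi\{\mathcal V_{\sigma,\xi}(\pi_\sigma)-\mathcal V_{\sigma,\xi}(\pi')\}\ge2\gamma\vartheta\delta\sum_{j\ge1}\int\psi_j(s)\{1-\pi'_0(\sigma_j\mid s)\}\,ds.\tag{9}$$

#### Step 3. The smaller leak cannot be identified

The law $P_\sigma$ of the data is free of $\xi$. We may therefore apply (9) to $\pi'=\widehat\pi$ and take expectations.

Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Let $P_\circ$ be the law of the data when the leak of both actions 0 and 1 on $I_j$ is replaced by $\lambda_\circ=\lambda_0+\delta\psi_j/2$. This model has the same stationary law $\mu$.

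For $a\in\{0,1\}$ and $s\in I_j$ with $\psi_j(s)>0$, the $\chi^2$ divergence of the transition law under $P_\sigma$ from that under $P_\circ$ is
$$\Big(\frac{\delta\psi_j}2\Big)^2\Big\{\frac1{2(2-\lambda_\circ)}+\frac1{2\lambda_\circ}\Big\}\le\frac{(\delta\psi_j/2)^2}{\lambda_0+\delta\psi_j/2}\le\frac{\delta^2}{\lambda_0+\delta}.$$
The reward means lie in $[1/4,1/2]$ and differ by at most $\delta/24$. Their $\chi^2$ divergence is at most $\delta^2\le\delta^2/(\lambda_0+\delta)$. At all other observed pairs, the two models agree.

We have $\mu(\mathbb A\times I_j)\le2(4J)^{-d}\le J^{-d}/2$. The chain rule for the Kullback–Leibler divergence gives, for any $N$ and $T$,
$$\mathrm{KL}(P_\sigma\|P_\circ)\le\frac{nJ^{-d}\delta^2}{\lambda_0+\delta}\le c_1\min\Big\{nJ^{-(p+d)},\ \frac{nJ^{-(2p+d)}}\Delta\Big\}\le c_1\le\frac18.$$
The same holds for $\sigma'$. By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(P_\sigma,P_{\sigma'})\le1/2$. Consequently, for each $s$,
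$$\mathrm E_\sigma\{1-\widehat\pi_0(\sigma_j\mid s)\}+\mathrm E_{\sigma'}\{1-\widehat\pi_0(\sigma'_j\mid s)\}\ge1-\mathrm{TV}(P_\sigma,P_{\sigma'})\ge\frac12.$$
Averaging (9) over $\sigma$ shows that the average regret is at least $\gamma\vartheta\delta\,4^{-d}\int\psi/2$. Since $y\le1$, we have $J\le2y^{-1/p}$, and this average is at least $cy$. Part (ii) follows.

#### Step 4. The contrast term

This is the standard hypercube argument for classification (see Audibert and Tsybakov, 2007). Keep $\nu$, take $q\equiv1$, and let the behavior policy be uniform on $\{0,1\}$ everywhere. Put $J=\lceil n^{1/(2p^*+d)}\rceil$ and $\delta=J^{-p^*}/4$. Use Bernoulli rewards with mean
$$r(a,s)=\frac12-\delta\sum_{j\ge1}\mathbb I(a\ne\sigma_j)\psi_j(s).$$
Then $\tau^{opt}(a,s)=r(a,s)-r(0,s)$, and (A1)–(A3) hold. The policy $\pi_\sigma$ is optimal and satisfies (2) with $C^*=4$.

The loss at time zero gives (9) with $\gamma\vartheta$ replaced by 1. For neighboring $\sigma,\sigma'$, we have $\mathrm{KL}(P_\sigma\|P_{\sigma'})\le(16/3)\,n(4J)^{-d}\delta^2\le1/2$, so again $\mathrm{TV}(P_\sigma,P_{\sigma'})\le1/2$. As in Step 3, the average regret is at least a constant multiple of $\delta\asymp n^{-p^*/(2p^*+d)}$. Taking the larger of this bound and the one from Step 3 proves part (i). ∎

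### A.2 Proof of Lemma 1

We build a confidence set of polynomials on each block, bound its diameter, and then bound its upper envelope.

#### Step 1. The estimator

Fix $J\in\{1,\dots,m\}$ and a block $\mathcal B$ at resolution $J$. Put
$$\eta=C_0J^{-p},\qquad\zeta=mJ^{-(2p+d)},\qquad\iota=C_1\log m.$$
Take the Taylor polynomial of $f$ on the block, round its coefficients to multiples of $J^{-p}$, and add $\eta/2$. For a suitable $C_0=C_0(d,p,L)$, this gives a polynomial $f^\circ$ with
$$f\le f^\circ\le f+\eta\quad\text{on }\mathcal B.$$
Let $\Theta$ be the set of all polynomials obtained in this way as $f$ ranges over the functions allowed in the lemma. It has at most $(CJ^p)^{d_p}$ elements, each with values in $[0,1+C_0]$ on $\mathcal B$.

For $\theta,\theta'\in\Theta$, define
$$h_{\theta,\theta'}=\frac{\theta-\theta'}{2(\theta+\theta'+\zeta)}\,\mathbb I_{\mathcal B},\qquad\Psi_{\theta,\theta'}=\frac{(\theta-\theta')^2}{\theta+\theta'+\zeta}\,\mathbb I_{\mathcal B}.$$
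We *accept* $\theta\in\Theta$ if, for every $h\in\{h_{\theta',\theta''}:\theta',\theta''\in\Theta\}$,
$$\Big|\sum_ih(Z_i)\{Y_i-\theta(Z_i)\}\Big|\le\sum_i(\theta h^2+\eta|h|)(Z_i)+\iota.\tag{10}$$
On $\mathcal B$, let $U_J$ be the pointwise maximum of the accepted polynomials, or 1 if there are none. Finally, set $U=\min\{1,\min_{J\le m}U_J\}$.

#### Step 2. Validity and diameter

If $Y\in[0,1]$ has mean $f$ and $|h|\le1$, then
$$\mathrm Ee^{h(Y-f)}\le\exp\{f(e^h-1-h)\}\le e^{fh^2}.$$
Also $e^{-y}\le1-y/2$ for $y\in[0,1]$, and $0\le\Psi\le1+C_0$. For each fixed $h$ and $\Psi$, Markov's inequality therefore shows that
$$\Big|\sum_ih(Z_i)\{Y_i-f(Z_i)\}\Big|\le\sum_i(fh^2)(Z_i)+\iota,\qquad m\mu(\Psi)\le2\sum_i\Psi(Z_i)+2(1+C_0)\iota\tag{11}$$
hold with probability at least $1-3e^{-\iota}$. The number of choices of $J,\mathcal B,\theta,\theta'$ is polynomial in $m$. For $C_1$ large, (11) holds for all of them with probability at least $1-m^{-2}$. We work on this event.

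The first inequality in (11) shows that $f^\circ$ is accepted. Hence $U\ge f$.

Let $\theta$ be any accepted polynomial, and take $h=h_{\theta,f^\circ}$ and $\Psi=\Psi_{\theta,f^\circ}$. Applying (10) to both $\theta$ and $f^\circ$ gives
$$\sum_i\{h(\theta-f^\circ)\}(Z_i)\le\sum_i\{(\theta+f^\circ)h^2+2\eta|h|\}(Z_i)+2\iota.$$
On $\mathcal B$ we have $h(\theta-f^\circ)=\Psi/2$, $(\theta+f^\circ+\zeta)h^2=\Psi/4$ and $2\eta|h|\le\zeta h^2+\eta^2/\zeta$. If $m_{\mathcal B}$ observations fall in the block, then $\sum_i\Psi(Z_i)\le4m_{\mathcal B}\eta^2/\zeta+8\iota$. By (11),
$$\mu(\Psi_{\theta,f^\circ})\le C(m_{\mathcal B}\eta^2/\zeta+\iota)/m.\tag{12}$$

#### Step 3. The envelope

Put $E=U_J-f^\circ\ge0$. We use a barycentric spanner (Awerbuch and Kleinberg, 2008). The differences $\theta-f^\circ$, with $\theta$ accepted, span a space of dimension at most $d_p$. Among them, choose a basis $\{\theta_j-f^\circ\}$ with the largest absolute determinant. By Cramer's rule, every difference has coefficients in $[-1,1]$ in this basis. Thus $E\le\sum_j|\theta_j-f^\circ|$ on $\mathcal B$.

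For $b>0$, the function $\Phi(y)=y^2/(b+y)$ is increasing on $[0,\infty)$. By the Cauchy–Schwarz inequality, $\Phi(\sum_jy_j)\le d_p\sum_j\Phi(y_j)$ for at most $d_p$ nonnegative terms. Take $b=2f^\circ+\zeta$, and use $\theta_j+f^\circ\le2f^\circ+|\theta_j-f^\circ|$. This gives
$$\frac{E^2}{2f^\circ+\zeta+E}\le d_p\sum_j\Psi_{\theta_j,f^\circ}\quad\text{on }\mathcal B.$$
Now apply (12) and sum over the $|\mathbb A|J^d$ blocks. Since $\eta^2/\zeta=C_0^2J^d/m$,
$$\mu\Big(\frac{E^2}{2f^\circ+\zeta+E}\Big)\le\frac{C\iota J^d}m.$$
For a sub-probability measure $\rho\le BC^*\mu$, the Cauchy–Schwarz inequality yields
$$\rho(E)^2\le\{2\rho(f)+2\eta+\zeta+\rho(E)\}\,C\iota J^d/m.$$
Solving this quadratic inequality, and using $\zeta J^d/m=J^{-2p}$, gives
$$\rho(U-f)\le\eta+\rho(E)\le C\iota\Big\{\sqrt{\rho(f)J^d/m}+J^d/m+J^{-p}\Big\}.$$
Let $y=\max[\{\rho(f)/m\}^{p/(2p+d)},m^{-p/(p+d)}]$ and take $J=\lceil y^{-1/p}\rceil\le m$. Each of the three terms in braces is then at most $Cy$. ∎

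### A.3 Proof of Theorem 2

Regret is at most $B$, so we may assume that $n$ exceeds a fixed constant. Then $m\asymp n/\log^2n$, $\gamma^H\le1/n$ and $\epsilon_g\ge m^{-1/2}$.

We use two consequences of (A1). Under any policy, $S_t$ has density at most $L$. For any bounded measurable $G$, differentiation under the integral shows that $z\mapsto\int G(s')q(s';z)\,ds'$ belongs to $\Lambda(p,L\|G\|_\infty)$.

Step 1 removes the dependence in the data. Step 2 shows that all the confidence bounds are valid, and Step 3 bounds their widths. Step 4 analyzes the planner.

#### Step 1. Reduction to independent transitions

The $\beta$-mixing coefficient between a retained transition and all earlier retained transitions is at most $\beta(k-1)\le Ln^{-2}$. This coefficient is the total variation distance between the joint law and the product of the two marginal laws. By induction, the law of the retained sample is within $L/n$ of the law of an i.i.d. sample. At a cost of $BL/n$ in regret, we treat it as i.i.d.

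Let $\mathcal F$ be generated by the planning batches and all the pairs $Z_{t,i}$. For every $g$, the objects $u_t$, $v_t$ and $\pi_g$ are $\mathcal F$-measurable. Given $\mathcal F$, the outcomes $(R_{t,i},S'_{t,i})$ are independent, and $w_t$ depends only on outcomes from batches before $t$.

#### Step 2. Validity of the confidence bounds

Fix $g$. Along a fresh trajectory of $\pi_g$, let $t^*$ be the first $t<H$ with $u_t(Z_t)=1$, and let $t^*=H$ if there is none.

We need an error decomposition for general responses. Let $Y_{t,i}\in[0,L]$ be a fixed function, depending on $t$, of the $i$th transition in evaluation batch $t$. Suppose its conditional mean function $r_t$ is $[0,L]$-valued and belongs to $\Lambda(p,L)$. Set $G_H=0$ and
$$F_t(z)=r_t(z)+\gamma\int G_{t+1}(s')q(s';z)\,ds',\qquad G_t(s)=F_t[s]\,\mathbb I(u_t[s]<1).$$
Then $0\le F_t\le BL$ and $F_t\in\Lambda(p,L+BL^2)$. Moreover, $\int G_0\nu=\mathrm E^{\pi_g}\sum_{t<t^*}\gamma^tr_t(Z_t)$. Telescoping gives
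$$\sum_{t,i}w_{t,i}Y_{t,i}-\int G_0\nu=\sum_{t<H}b_t+\sum_{t,i}w_{t,i}e_{t,i},\tag{13}$$
where $e_{t,i}=Y_{t,i}+\gamma G_{t+1}(S'_{t,i})-F_t(Z_{t,i})$ and
$$b_0=\sum_iw_{0,i}F_0(Z_{0,i})-\int G_0\nu,\qquad b_t=\sum_iw_{t,i}F_t(Z_{t,i})-\gamma\sum_iw_{t-1,i}G_t(S'_{t-1,i})\quad(t\ge1).$$
Given $\mathcal F$ and the earlier batches, the variables $e_{t,i}$, $i\le m$, are independent, centered and bounded by $BL$.

The term $b_t$ is linear in $F_t$. By the definitions of $v_t$ and $w_t$, it vanishes when $F_t$ is replaced by a linear combination of the coordinates of $\phi$. Such a combination approximates $F_t$ uniformly within $CJ^{-p}\le C\epsilon_g$, by (6). Since $\sum_i|w_{t,i}|\le\sqrt m\|w_t\|$,
$$\sum_{t<H}|b_t|\le C\epsilon_g\Big(1+\sqrt m\sum_{t<H}\|w_t\|\Big).\tag{14}$$

Now take $Y_{t,i}=R_{t,i}$. The target in (13) is the stopped value
$$\underline{\mathcal V}_g=\mathrm E^{\pi_g}\sum_{t<t^*}\gamma^tR_t\le\mathcal V(\pi_g).$$
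Each $e_{t,i}$ lies in an interval of length $B$. By Hoeffding's inequality, $|\sum_iw_{t,i}e_{t,i}|$ exceeds $B\epsilon_g\sqrt m\|w_t\|$ with conditional probability at most $2e^{-2m\epsilon_g^2}\le2e^{-M_g}n^{-2}$.

Take a union bound over $t$ and $g$, and choose $C_w$ at least as large as $B$ plus the constant in (14). With conditional probability at least $1-1/n$, we have $|\widehat{\mathcal V}_g-\underline{\mathcal V}_g|\le\Gamma_g$ for all $g$. On this event,
$$\mathcal V(\widehat\pi)\ge\widehat{\mathcal V}_{\widehat g}-\Gamma_{\widehat g}\ge\widehat{\mathcal V}_g-\Gamma_g\ge\underline{\mathcal V}_g-2\Gamma_g\quad\text{for every }g.\tag{15}$$

From now on, fix a candidate $g$ attaining the minimum in the theorem. Write $\epsilon=\epsilon_g$ and $\delta_g=\|g-\tau^{opt}\|_1$. We will prove that, with $\kappa=p/(2p+d)$,
$$\mathcal V(\pi)-\mathrm E\,\mathcal V(\widehat\pi)\le C\big[\delta_g+H^2\epsilon+H^2\{\Delta(\pi)/m\}^\kappa+H^4\epsilon_0\big].\tag{16}$$
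This implies the theorem, because $H\asymp\log n$ and $m\asymp n/\log^2n$. We may assume that $H\sqrt\epsilon$ is below any fixed small constant, since otherwise (16) is trivial.

#### Step 3. The penalty controls the width

Put
$$\bar u_t=\gamma^t\mathrm E^{\pi_g}u_t(Z_t),\qquad x_t=\{m\,\mathrm E(\|w_t\|^2\mid\mathcal F)\}^{1/2},\qquad\bar x=\sum_{t<H}x_t.$$
These are finite, since $\|w_0\|\le1$ and $\|w_{t+1}\|\le\sqrt m\|w_t\|$.

The vectors $v_t[s]$ are orthogonal for states in different cubes. Applying the Cauchy–Schwarz inequality in each cube and using (6), we obtain, for any square-integrable $f$ on $\mathbb S$,
$$m\Big\|\int v_t[s]f(s)\,ds\Big\|^2\le mJ^{-d}\int u_t[s]f(s)^2\,ds\le\frac1\epsilon\int u_t[s]f(s)^2\,ds.\tag{17}$$
With $f=\nu\le L$, this gives $x_0\le\sqrt{L\bar u_0/\epsilon}$.

For $t\le H-2$, define
$$\widehat\varrho(s')=\gamma\sum_iw_{t,i}\,q(s';Z_{t,i}),\qquad\varrho(s')=\gamma^{t+1}\mathrm E^{\pi_g}\{q(s';Z_t)\,\mathbb I(t^*>t)\}.$$
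Fix $s'$. Apply (13) and (14) with responses $\gamma q(s';Z_{t,i})$ in batch $t$ and zero responses in the other batches. The left side of (13) is then $\widehat\varrho(s')-\varrho(s')$. The noise from batch $j$ has conditional root mean square at most $BLx_j/\sqrt m\le BL\epsilon x_j$. By Minkowski's inequality,
$$\big[\mathrm E\{(\widehat\varrho(s')-\varrho(s'))^2\mid\mathcal F\}\big]^{1/2}\le C\epsilon(1+\bar x)\quad\text{for every }s'.\tag{18}$$

Decompose
$$w_{t+1}=\int v_{t+1}[s]\varrho(s)\,ds+\int v_{t+1}[s](\widehat\varrho-\varrho)(s)\,ds+\gamma\sum_iw_{t,i}\Big\{v_{t+1}[S'_{t,i}]-\int v_{t+1}[s]q(s;Z_{t,i})\,ds\Big\}.$$
We bound the contribution of each term to $x_{t+1}$.

- The function $\varrho$ is at most $\gamma^{t+1}$ times the density of $S_{t+1}$ under $\pi_g$, and hence at most $L$. By (17), the first term contributes at most $\sqrt{L\bar u_{t+1}/\epsilon}$.
- By (17), (18) and $u_{t+1}\le1$, the second term contributes at most $C\sqrt\epsilon(1+\bar x)$.
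- Given $\mathcal F$ and the earlier batches, the vectors in braces are independent and centered, with mean squared norm at most 1. The third term contributes at most $\gamma x_t$.

Summing over $t$ gives
$$(1-\gamma)\bar x\le\sum_{t<H}\sqrt{L\bar u_t/\epsilon}+CH\sqrt\epsilon\,(1+\bar x).$$
We may assume $CH\sqrt\epsilon\le(1-\gamma)/2$, so $\bar x\le1+2B\sum_t\sqrt{L\bar u_t/\epsilon}$. By the inequality between arithmetic and geometric means,
$$2\,\mathrm E(\Gamma_g\mid\mathcal F)\le2C_w\epsilon(1+\bar x)\le\sum_{t<H}\bar u_t+CH\epsilon.\tag{19}$$

Stopping at a time $t<H$ requires $u_t(Z_t)=1$. Identity (1) therefore gives
$$\mathcal V^{opt}-\underline{\mathcal V}_g\le\sum_{t<H}\gamma^t\mathrm E^{\pi_g}D^{opt}(Z_t)+B\sum_{t<H}\bar u_t+B/n.\tag{20}$$
Also, $|D_g-D^{opt}|(a,s)\le2\max_{a'}|g-\tau^{opt}|(a',s)$. Since all state densities are at most $L$, every policy $\pi'$ satisfies
$$\sum_t\gamma^t\mathrm E^{\pi'}|D_g-D^{opt}|(Z_t)\le2BL\delta_g.\tag{21}$$
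Write $\mathcal C(\pi')=\sum_{t<H}\gamma^t\mathrm E^{\pi'}c_t(Z_t)$, and recall that $c_t=D_g+(B+1)u_t$. Combining (15) with (19)–(21) yields
$$\mathcal V^{opt}-\mathrm E\,\mathcal V(\widehat\pi)\le\mathrm E\,\mathcal C(\pi_g)+2BL\delta_g+CH\epsilon.\tag{22}$$
The event on which (15) fails contributes at most $B/n$, which is absorbed in the last term.

#### Step 4. The cost of the planned policy

We first show that a covered policy pays little penalty. Append an independent draw $Z\sim\mu$ to the pairs of evaluation batch $t$. Let $\Pi$ be the orthogonal projection onto the column space of the resulting $(m+1)\times K$ feature matrix, and let $l=\Pi_{m+1,m+1}$.

If $l<1/2$, the vector $\{\Pi_{m+1,i}/(1-l)\}_{i\le m}$ solves the equation defining $v_t(Z)$. Its squared norm is $(l-l^2)/(1-l)^2\le2l$. Hence $u_t(Z)\le2l$, and this bound is trivial if $l\ge1/2$. By exchangeability, $\mathrm El=\mathrm E\,\mathrm{tr}(\Pi)/(m+1)\le K/(m+1)$. With (6), we get $\mathrm E\mu(u_t)\le C\epsilon$.

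Let $\pi$ be covered, and write $\Delta=\Delta(\pi)$. By (2) and (21),
$$\mathcal C(\pi)\le\Delta+\Omega,\qquad\Omega=2BL\delta_g+(B+1)BC^*\sum_{t<H}\mu(u_t),\qquad\mathrm E\,\Omega\le C(\delta_g+H\epsilon).\tag{23}$$

The function $W_{t+1}$ is independent of planning batch $t$. The regression function in that batch is
$$f_t(z)=\overline W^{-1}\int W_{t+1}(s')q(s';z)\,ds'.$$
It takes values in $[0,1]$ and belongs to $\Lambda(p,L)$. The conclusions of Lemma 1 therefore hold for all $t<H$ with probability at least $1-H/m^2\ge1-1/n$. They are needed only for our fixed $g$. We work on this event.

Since $U_t\ge f_t$, backward induction in (7) gives $\mathcal C(\pi_g)\le\int W_0\nu$.

Put $X_t=\gamma^t\mathrm E^\pi W_t(S_t)$ and $\rho_t=\gamma^{t+1}\mathrm{Pr}^\pi(Z_t\in\cdot)$. Then $X_0=\int W_0\nu$, $X_H=0$ and $\overline W\rho_t(f_t)=X_{t+1}$. By (2), $\rho_t\le BC^*\mu$. Equation (7) implies
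$$X_t\le\gamma^t\mathrm E^\pi c_t(Z_t)+X_{t+1}+\overline W\rho_t(U_t-f_t).$$
Let $X=\max_tX_t$. Sum these inequalities from any starting time, and apply Lemma 1 and (23). For some $1\le\ell_n\le CH^2$, we obtain
$$X\le\Delta+\Omega+\ell_n\{(X/m)^\kappa+\epsilon_0\}.$$
Put $y=(X-\Delta)_+$. Since $0<\kappa<1/2$,
$$y\le\Omega+\ell_n\{(\Delta/m)^\kappa+\epsilon_0\}+\ell_n(y/m)^\kappa.$$
If the last term is at most $y/2$, we absorb it into the left side. Otherwise $y^{1-\kappa}<2\ell_nm^{-\kappa}$. Because $\kappa/(1-\kappa)=p/(p+d)$, this gives $y\le4\ell_n^2\epsilon_0$. In both cases,
$$\mathcal C(\pi_g)\le X\le\Delta+2\Omega+2\ell_n(\Delta/m)^\kappa+4\ell_n^2\epsilon_0.$$

Off the event of Lemma 1 we have $\mathcal C(\pi_g)\le\overline W$, which adds at most $\overline W/n$ in expectation. Take expectations, use (23), and substitute into (22). Subtracting $\Delta=\mathcal V^{opt}-\mathcal V(\pi)$ from both sides gives (16). ∎
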